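# CoinGate: Asymptotically Attaining the Worst-case Upload Floor of Activation Reuse via Random Refresh

Claude

*Autonomous unpublished manuscript*

**Abstract.** SplitCom saves uplink traffic in split federated fine-tuning by letting a gate decide which cached activations to refresh. We ask how few uploads any gate can afford when the rest of the algorithm is kept: constant-step gradient updates, with one pass over the data per epoch. Let $h$ be the learning rate times the number of steps per epoch. Let $L$ be the per-sample Lipschitz constant of the update, and let $\gamma$ bound its negative curvature while the caches are frozen. We show that the critical fraction of uploaded activations is asymptotically $h\gamma$. First, for large $L/\gamma$ and small $hL$, every gate that uploads a fraction below $(1-o(1))h\gamma$ makes the loss grow exponentially on a strongly convex quadratic whose dimension is linear in the horizon. This includes gates that know the problem in advance. Second, refreshing each cache by an independent coin flip with probability $(1+o(1))h\gamma$ gives a nonconvex convergence bound with no reuse-error term, provided there are many samples and the step is small. Third, with full batches and $L>17\gamma$, every controller of a shared similarity threshold needs a fraction of at least $h\sqrt{\gamma L}/4$ in the worst case.

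## I. Introduction

Split federated learning [2] places the first layers of a model on the clients and the rest on a server. Its main cost is the upload of cut-layer activations. SplitCom, proposed by Li et al. [1], reduces this cost for low-rank adaptation (LoRA) [3]. The server caches one activation per sample, and a client replaces it only when a cosine test fails. A bang-bang rule or a reinforcement learning agent tunes the threshold of the test. The reported uplink savings reach 98.8%.

However, it is not known how much a better upload rule could save. The convergence theorem of [1] is stated in terms of the average reuse error and gives no bound on the number of uploads. Its authors also offer their two controllers as starting points for better ones. We therefore consider all *gates*, meaning all rules that decide which samples upload and when.

Our starting observation is that a client that skips an upload keeps training. It backpropagates a stale activation gradient through its current layers, and so descends a surrogate in which the server loss is linearized. For a product of two LoRA factors this surrogate is a saddle, even when the true objective is at a minimum. Fresh activations are the feedback that holds the adapter in place. We determine how much feedback is needed in terms of the negative curvature $\gamma$ of the surrogate.

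Our contributions are as follows, with $h$ and $L$ as in the abstract and $hL<1$.

- We prove an upload floor for all gates. On an explicit instance, a fraction below $(1-2hL)h\gamma/4$ causes exponential divergence whenever $L>17\gamma$. The factor $1/4$ improves to $1$ as $L/\gamma\to\infty$. The instance has dimension linear in the number of steps. It can be realized by a rank-one LoRA layer followed by a frozen nonlinear map.
- We show that CoinGate, which ignores similarity and flips coins, matches the floor including its leading constant. This requires per-sample Lipschitz updates, on the order of $(L/\gamma)^2$ samples or more, and a small step. The result covers nonconvex objectives, a trainable server and local client steps.
- With full batches and $L>17\gamma$, we prove the higher floor $h\sqrt{\gamma L}/4$ for every controller of a shared threshold, including both controllers of [1]. In the regime of the previous item, replacing the gate thus gains a factor of order $\sqrt{L/\gamma}$, and no gate improves further by more than a factor $1+o(1)$.

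Sec. II discusses earlier work. Sec. III defines the model and CoinGate. Sec. IV states the bounds, Sec. V extends them to the other variants of SplitCom, and Sec. VI concludes. Proofs are in the appendices.

## II. Related Work

**Reuse and compression in split learning.** AQ-SGD [4] and SplitLite [5] compress the change of an activation between epochs, and LAG [6] skips gradients that have changed little. CoeF-SFL [7] reports that uncorrected reuse of activation gradients can make LoRA training collapse, and it adds a curvature correction. These works analyze particular schemes. We know of no earlier lower bound that covers all gates.

**Optimization lower bounds.** Finite-sum lower bounds, such as the recent tight bound of [8], charge for every gradient evaluation. Here evaluations on cached activations are free. Writing an iterate as a polynomial in the curvature and bounding its degree is classical [9], [10], and we use that argument for threshold controllers. For general gates it is too weak, because one upload out of $n$ can raise the degree. We instead bound the growth of the polynomial in the complex plane.

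**Control under communication constraints.** The idea that an unstable mode forces a minimum feedback rate comes from the data-rate theorem [11] and from the critical arrival probability in Kalman filtering [12]. The former counts bits, and the latter assumes random arrivals. When transmission times can be chosen, the timing itself carries information [13]. Our lower bound counts exact, real-valued uploads to $n$ separate caches at arbitrary times.

**Random staleness as momentum.** With a linear client and a frozen server, CoinGate is a relative of the stochastic average gradient method [14]. Mitliagkas et al. [15] observed that geometrically distributed staleness acts as momentum. Our upper bound combines their observation with the usual energy of the heavy-ball method [16]. What is new is that the resulting friction threshold is optimal among all gates.

## III. System Model and Design of CoinGate

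### A. Overview

There are $N$ clients with $SB$ samples each, so $n=NSB$ in total. We write $\operatorname{avg}_j$ for the average over all samples. The trainable parameter is $z=(x,y)$, with $x$ on the client side and $y$ on the server side. Sample $j$ has activation $a_j(x)$, Jacobian $J_j(x)$ and loss $f_j(z)=\ell_j(a_j(x),y)$. The objective is $f=\operatorname{avg}_j f_j$.

Suppose the cache of sample $j$ was filled at the parameter $c=(c^x,c^y)$. The gradient that SplitCom applies at $z$ is
$$g_j(z;c)=\Big(J_j(x)^\top\nabla_a\ell_j(a_j(c^x),y),\ \nabla_y\ell_j(a_j(c^x),y)\Big).\tag{1}$$
In particular $g_j(z;z)=\nabla f_j(z)$.

Training follows Algorithm 1 of [1]. In each epoch, every client passes once through its data in $S$ steps with batch size $B$. The order is arbitrary and is fixed at the start of the epoch. At each step, a client moves by $-\eta$ times its batch-average gradient, and the server moves by $-\eta$ times the average over all $N$ batches. Client parameters are averaged every $M$ steps, where $M$ divides $S$. We put
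$$h=\eta S.$$

All caches are first filled at the initial point $z_0$. When sample $j$ is visited at the local parameter $w_j$, the gate either keeps its cache point $c_j$ or uploads, which sets $c_j=w_j$. The gradient $\hat g_j=g_j(w_j;c_j)$ is then applied. Let $z_t$ be the parameter after $t$ epochs. Let $U_t$ be the number of uploads by then, including the initial $n$.

Within epoch $t$ we have
$$z_{t+1}=z_t-h\operatorname{avg}_j\hat g_j,\qquad \operatorname{avg}_j\|w_j-z_t\|^2\le4h^2\operatorname{avg}_j\|\hat g_j\|^2.\tag{2}$$
The identity holds because aggregation preserves the mean of the client parameters. For the inequality, $\|w_j-z_t\|/h$ is at most the mean of $\|\hat g\|$ over all samples plus its mean over the samples of the client that owns $j$. Jensen's inequality then gives (2).

A gate may be randomized and may know the whole problem. A *threshold gate* applies, in each epoch, one common deterministic test to every pair of current and cached activations. The test may change arbitrarily between epochs. The cosine test of [1], with a common projection matrix and any threshold controller, is a threshold gate.

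### B. Stale Curvature

For fixed cache points $c_1,\dots,c_n$, the average update is the vector field
$$V(z)=\operatorname{avg}_j g_j(z;c_j).$$

As an example, let the server be frozen and let the client be one LoRA layer, $a_j=(\Theta_0+\Theta_1\Theta_2)u_j$. Then $V$ is the gradient of $\langle G,\Theta_1\Theta_2\rangle$, where $G=\operatorname{avg}_j\nabla\ell_j(a_j(c_j))u_j^\top$ is the cached gradient with respect to the full weight matrix. The extreme eigenvalues of the Hessian are $\pm\|G\|_{\rm op}$. Stationarity of LoRA requires only $G\Theta_2^\top=0$ and $\Theta_1^\top G=0$, so this negative curvature need not vanish as training converges.

### C. The Workflow of CoinGate

**Step 1:** Choose a refresh rate $\alpha$, set $p=\alpha h$, and fill the server caches at $z_0$.

**Step 2:** Whenever a sample is visited, upload its activation with probability $p$, independently of everything else.

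**Step 3:** Perform the updates and the aggregation of Sec. III-A.

Thus $\mathbb EU_T=n+pnT$, and clients need no comparison cache.

## IV. Convergence Analysis

**Assumption 1 (Lipschitz updates).** For all $j$ and all arguments, $\|g_j(z;c)-g_j(z';c')\|\le L(\|z-z'\|+\|c-c'\|)$.

**Assumption 2 (Bounded gap and variance).** We have $f(z_0)-f_{\inf}\le\Delta$, and $\operatorname{avg}_j\|\nabla f_j(z)-\nabla f(z)\|^2\le\sigma^2$ for all $z$.

**Assumption 3 (Stale curvature).** For all cache points and all $z,z'$,
$$\langle V(z)-V(z'),z-z'\rangle\ge-\gamma\|z-z'\|^2.$$

Assumption 1 is imposed per sample, whereas [1] requires smoothness only of each client's average loss. It implies that $f$ is $2L$-smooth and that Assumption 3 holds with some $\gamma\le L$. When the server is trainable, $\gamma$ must also cover the server's negative curvature and its coupling to the client.

### A. The Upload Floor

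Fix $\gamma,\mu>0$ and a horizon $T$. Put $\lambda_0=\gamma+\mu$ and $d=4ST$, and suppose $L\ge17\lambda_0$. Define
$$\lambda_i=\frac{L+\lambda_0}2+\frac{L-\lambda_0}2\cos\frac{(2i-1)\pi}{2d},\qquad i=1,\dots,d.$$
In the hard instance all samples are identical, the server is frozen, and $z=x\in\mathbb R^d$. The activation has coordinates $a^0,\dots,a^d$, and
$$a^0=-\tfrac12\|x\|^2,\qquad a^i=x_i,\qquad \ell(a)=\gamma a^0+\tfrac12\sum_{i=1}^d\lambda_i(a^i)^2.\tag{3}$$
Hence
$$f(x)=\tfrac12\sum_i(\lambda_i-\gamma)x_i^2,\qquad g(x;c)_i=\lambda_ic_i-\gamma x_i .$$
The server loss is convex, and $f$ is $\mu$-strongly convex with minimum $0$. We start at $z_{0,i}=\sqrt{2/(d(\lambda_i-\gamma))}$, so $f(z_0)=1$. Assumptions 1–3 hold with $\Delta=1$ and $\sigma=0$.

The assumptions of [1] also hold on a ball of radius $R$ that contains all $T$-epoch runs. To see this, divide $a^0$ by $R$ and multiply its coefficient in $\ell$ by $R$, which leaves $g$ unchanged. In the notation of [1], we may then take $L_f=H_a=L$, $L_a=0$ and $L_G=\sqrt2$. Only the bound on the gradient norm depends on $R$.

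**Realization by LoRA.** Let a rank-one adapter output $\Theta=bb'^\top$, indexed by $0,\dots,d$. Follow it by the frozen map
$$a^0=-\sum_{i\ge1}\Theta_{ii},\qquad a^i=\frac{\Theta_{i0}+\Theta_{0i}}{\sqrt{2\Theta_{00}}}.$$
At $b=b'=(1,x/\sqrt2)$ this gives the activation in (3). At such points the derivatives with respect to $b_0$ and $b_0'$ vanish, and both $b_i$ and $b_i'$ receive the gradient $(\lambda_ic_i-\gamma x_i)/\sqrt2$. Training the two factors therefore reproduces the dynamics of (3) exactly.

**Lemma 1 (Few uploads imply slow growth).** Let $hL<1$ and $t\ge1$. For every run on (3) there is a polynomial $P$ of degree at most $St$, with $P(0)=1$, such that $z_{t,i}=(1+\eta\gamma)^{St}P(\lambda_i)z_{0,i}$ for all $i$. For all complex $\lambda$ with $|\lambda|\le L$,
$$|P(\lambda)|\le e^{K\sqrt{|\lambda|}},\qquad K=\sqrt{\frac{ht\,U_t}{(1-hL)n}}.\tag{4}$$

*Proof.* See Appendix A.

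**Lemma 2 (Slow growth implies slow decay).** Let $K,\lambda_0>0$ and $L\ge17\lambda_0$. Let $P$ be a polynomial with $P(0)=1$ and $|P(\lambda)|\le e^{K\sqrt{|\lambda|}}$ for complex $|\lambda|\le L$. Then
$$\max_{[\lambda_0,L]}|P|\ge e^{-\chi K\sqrt{\lambda_0}},\qquad \chi=\min\{2,\ 1+6(\lambda_0/L)^{1/4}\}.$$

*Proof.* See Appendix B.

**Theorem 1 (Lower bound for all gates).** Let $hL<1$ and $L\ge17(\gamma+\mu)$. On the instance (3), every run of every gate satisfies, for $1\le t\le T$,
$$f(z_t)\ge\frac{(1+\eta\gamma)^{2St}}{16ST}\exp\left(-2\chi\sqrt{\frac{(\gamma+\mu)\,ht\,U_t}{(1-hL)\,n}}\right).\tag{5}$$
If $S=1$, every run of every threshold gate also satisfies
$$f(z_t)\ge\frac{(1+h\gamma)^{2t}}{16T}\exp\left(-6\sqrt{\frac{\gamma+\mu}L}\cdot\frac{U_t}n\right).\tag{6}$$

*Proof.* See Appendix C.

### B. Convergence of CoinGate

Let $\delta\in(0,1]$, $\alpha\in(0,L]$ and $\kappa=L/\alpha$. We require
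$$\gamma\le(1-\delta)\alpha,\qquad n\ge32\kappa^2/\delta,\qquad hL\le c_0\delta/\kappa^3,\tag{7}$$
where $c_0\le1/8$ is a sufficiently small absolute constant. Throughout, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $c_0$.

Using the caches at the start of epoch $t$, define
$$v_t=V(z_t),\qquad D_t=\operatorname{avg}_j\|z_t-c_j\|^2,\qquad Z_t=\|v_t\|^2+\alpha^2D_t,$$
$$H_t=\tfrac12\|v_t\|^2+\alpha\,(f(z_t)-f_{\inf})+\tfrac14\delta\alpha^2D_t.$$

**Lemma 3 (Energy dissipation).** Under Assumptions 1–3 and (7), CoinGate with $p=\alpha h$ satisfies, conditionally on the history before epoch $t$,
$$\mathbb EH_{t+1}\le H_t-\frac{\delta p}{16}Z_t+Ch^2L^2(\kappa^2Z_t+\sigma^2).$$

*Proof.* See Appendix D.

**Theorem 2 (Upper bound).** Under Assumptions 1–3 and (7), CoinGate with $p=\alpha h$ satisfies, for all $T\ge1$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z_t)\|^2\le\frac{C\kappa^3}\delta\left(\frac\Delta{hT}+hL\sigma^2\right).\tag{8}$$
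Suppose also that $f$ is $\mu$-strongly convex with $\mu\le\alpha$, and that $V$ is $\gamma$-Lipschitz for all cache points. Then
$$\mathbb Ef(z_T)-f_{\inf}\le12\kappa\Delta\,e^{-\delta\mu hT/640}+\frac{C\kappa hL\sigma^2}{\delta\mu}.\tag{9}$$

*Proof.* See Appendix E.

### C. The Critical Upload Fraction

Fix $L$, $\gamma>0$ and the parameters $N,S,B,M,\eta$. Consider all problems, of any dimension, that satisfy Assumptions 1–3 with $\Delta,\sigma\le1$. Call $p$ *sufficient* if for each $T$ some gate has $\mathbb EU_T\le n+pnT$ on all these problems, and
$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(z_t)\|^2$$
is bounded uniformly over the problems and over $T$. Let $p^\star$ be the infimum of the sufficient values. Define $p^\star_{\rm thr}$ in the same way using only threshold gates.

**Theorem 3 (Main result).** Let $L>17\gamma$ and $hL<1$.

1. We have $p^\star\ge(1-2hL)\,h\gamma/4$.
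2. Let $\delta\in(0,1/2]$, $L\ge(24/\delta)^4\gamma$, $n\ge32(L/\gamma)^2/\delta$ and $hL\le c_0\delta(\gamma/L)^3$. Then
$$(1-\delta)\,h\gamma\le p^\star\le\frac{h\gamma}{1-\delta},$$
and CoinGate achieves the upper bound.
3. If $S=1$, then $p^\star_{\rm thr}\ge h\sqrt{\gamma L}/4$.

*Proof.* See Appendix F.

**Insights.** Informally, with many samples and small steps CoinGate follows
$$\ddot z+(\alpha I+\nabla V)\dot z+\alpha\nabla f(z)=0.$$
Random refresh supplies friction $\alpha$, and stale backpropagation removes at most $\gamma$ of it. Theorem 1 shows that choosing the uploads more carefully cannot lower this threshold when $L/\gamma$ is large.

Unlike the bound in [1], the bound (8) has no reuse-error term. Its price is the factor $\kappa^3/\delta$ and the step restriction in (7). On the hard instance with $\mu\le\gamma$, the bound (9) applies. So exponential divergence of every gate just below $h\gamma$ (for small $\mu/\gamma$) turns into linear convergence of CoinGate just above it.

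The floor concerns the upload fraction at a given learning rate, rather than the total traffic needed for a given accuracy. It takes effect once $\gamma ht$ exceeds the order of $\log(ST)$, so it does not conflict with large savings in short runs. Changing the update rule can avoid it. For example, freezing one LoRA factor, as in [17], gives $\gamma=0$ in the example of Sec. III-B.

## V. Extensions to Other SplitCom Variants

### A. Extension to Bidirectional Compression

Suppose a second gate can also suppress downlink gradients. On (3), the client then applies $\nabla\ell$ evaluated at some earlier upload of the same sample, which need not be the latest one. Appendix A uses only this property. Hence (5) holds for every pair of gates, with $U_t$ counting uplink activations alone.

### B. Extension to the U-shape Architecture

Let the server segment be the identity, and put $\ell$ in the client's tail. Whatever the four gates do, the frontend again applies $\nabla\ell$ at an earlier upload of the same sample. So (5) holds with $U_t$ counting frontend-to-server transmissions.

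Conversely, in either variant, let one coin control all links of a sample. The applied gradient is then a function $g_j(z;c)$ with $g_j(z;z)=\nabla f_j(z)$. The proof of Theorem 2 uses this identity and (2), but not the form (1). Theorem 2 therefore holds whenever the new $g_j$ satisfy Assumptions 1–3.

## VI. Conclusion

We have shown that SplitCom's update rule has a worst-case upload floor that no gate can cross. For large $L/\gamma$, many samples and small steps, the floor equals $h\gamma$ up to a factor $1+o(1)$, and independent coin flips attain it. In the same regime with full batches, shared-threshold control is worse by a factor of order at least $\sqrt{L/\gamma}$.

These are worst-case results, and we have not tested CoinGate on language models. Some condition on $n$ is necessary, since for $n=1$ the bound (6) applies to every gate. The exact dependence on $n$ remains open, as does the floor for threshold gates with mini-batches.

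## Appendix A: Proof of Lemma 1

Fix the data orders and the upload decisions of the given run. Replay them in one dimension, starting from $1$, with the gradient $\lambda c-\gamma x$ for a complex parameter $\lambda$. Coordinate $i$ of the actual run is $z_{0,i}$ times the replay at $\lambda=\lambda_i$.

Divide each iterate reached after $k$ steps by $(1+\eta\gamma)^k$, and mark these normalized values with a tilde. A local step becomes
$$\tilde x\leftarrow\tilde x-\frac{\eta\lambda}B\sum_{j\in\text{batch}}\theta_j\tilde c_j.$$
Here $\tilde c_j$ is the normalized iterate at the time it was uploaded. The factor $\theta_j\in(0,1]$ is a negative power of $1+\eta\gamma$. Aggregation takes averages. So $P(\lambda):=\tilde z_t$ is a polynomial of degree at most $St$, and $P(0)=1$.

Let $|\lambda|\le L$ and $X_s=\max_{r\le s}|\tilde z_r|$. Let $X_s'$ be the largest modulus of a normalized local iterate at which a sample is visited in epochs $0,\dots,s$. Each such iterate differs from the start of its epoch by $h\lambda$ times a combination of cached values. The absolute values of the coefficients in this combination sum to at most $1$. Thus $X_s'\le X_s+hLX_s'$. Every value uploaded in epoch $s$ therefore has modulus at most $X_s/(1-hL)$.

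Let $\nu_s$ be the number of uploads in epoch $s$ divided by $(1-hL)n$, with the initial uploads counted in epoch $0$. Put $m_0=0$ and $m_{s+1}=m_s+\nu_sX_s$. The $n$ cached values used in epoch $s$ belong to different samples, so they come from distinct uploads. Their average modulus is thus at most $m_{s+1}$, and
$$X_{s+1}\le X_s+h|\lambda|m_{s+1}.$$
For any $b>0$ we obtain, entrywise,
$$\begin{pmatrix}X_{s+1}\\ bm_{s+1}\end{pmatrix}\le\begin{pmatrix}1&h|\lambda|/b\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ b\nu_s&1\end{pmatrix}\begin{pmatrix}X_s\\ bm_s\end{pmatrix}.$$
A shear matrix with off-diagonal entry $r\ge0$ has operator norm $r/2+\sqrt{1+r^2/4}=e^{\operatorname{arsinh}(r/2)}\le e^{r/2}$. All entries are nonnegative, and the initial vector is $(1,0)^\top$. Hence
$$|P(\lambda)|\le X_t\le\exp\left(\frac{h|\lambda|t}{2b}+\frac{b\,U_t}{2(1-hL)n}\right).$$
Taking the infimum over $b$ gives (4). ∎

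## Appendix B: Proof of Lemma 2

We use the two-constants theorem [18, Sec. 4.3] in the following form. Let $\phi$ be subharmonic near a closed half-disk of radius $R$ centered at $0$. Suppose $\phi\le m$ on the diameter and $\phi\le m+m'$ on the arc, where $m'\ge0$. Then in the half-disk
$$\phi(w)\le m+m'\,\frac{4|w|}{\pi R}.\tag{10}$$
Indeed, in the upper unit half-disk the harmonic measure of the arc is $\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi\arctan|w|$. By the map $w\mapsto w^2$, the same bound holds for a quarter-disk with $|w|^2/R^2$ in place of $|w|/R$, provided $\phi\le m$ on both straight sides.

Write $\max_{[\lambda_0,L]}|P|=e^{-qK\sqrt{\lambda_0}}$. We must show $q\le\chi$, and we may assume $q>0$. Put $\rho=\sqrt{L/\lambda_0-1}\ge4$ and
$$\psi(w)=\frac{\log|P(\lambda_0(1-w^2))|}{K\sqrt{\lambda_0}}.$$
This function is subharmonic, and $\psi(1)=0$. For $|w|\le\rho$ we have $\psi(w)\le\sqrt{1+|w|^2}$. The segment $[-i\rho,i\rho]$ is mapped into $[\lambda_0,L]$, so $\psi\le-q$ on it.

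First apply (10) to $\psi$ on the right half-disk of radius $\rho$, at $w=1$:
$$0\le-q+\big(q+\sqrt{1+\rho^2}\big)\frac4{\pi\rho}.$$
Hence $q\le4\sqrt{1+\rho^{-2}}/(\pi-4/\rho)\le2$.

Next consider the subharmonic function $\phi=\psi-\operatorname{Re}w$ on the two quarters of that half-disk. It is at most $1$ on their straight sides and at most $1+\rho$ on their arcs. The quarter-disk bound gives $\phi\le1+4/\pi$ wherever $|w|=\sqrt\rho$ and $\operatorname{Re}w\ge0$.

Finally apply (10) to $\phi$ on the right half-disk of radius $\sqrt\rho$:
$$-1=\phi(1)\le-q+\Big(q+1+\frac4\pi\Big)\frac4{\pi\sqrt\rho}.$$
Since $q\le2$ and $\rho^2\ge16L/(17\lambda_0)$, we get $q\le1+5.5/\sqrt\rho\le1+6(\lambda_0/L)^{1/4}$. ∎

## Appendix C: Proof of Theorem 1

By Lemma 1 and the choice of $z_0$,
$$f(z_t)=\frac{(1+\eta\gamma)^{2St}}d\sum_{i=1}^dP(\lambda_i)^2.$$
The substitution $\lambda=\frac{L+\lambda_0}2+\frac{L-\lambda_0}2\cos\vartheta$ turns $P$ into a trigonometric polynomial of degree at most $d/4$. By Bernstein's inequality, its derivative is bounded by $d/4$ times its maximum modulus. Every $\vartheta\in[0,\pi]$ lies within $\pi/(2d)$ of a node, so
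$$\max_i|P(\lambda_i)|\ge(1-\pi/8)\max_{[\lambda_0,L]}|P|.$$
Therefore
$$f(z_t)\ge\frac{(1+\eta\gamma)^{2St}}{4d}\max_{[\lambda_0,L]}|P|^2.\tag{11}$$
Lemmas 1 and 2 now give (5).

Let $S=1$. All samples are identical and are visited at the same parameter. By induction, a threshold gate keeps all caches equal and refreshes all or none of them in each epoch. Each filling of the caches raises the degree of $P$ by at most one, so $\deg P\le u:=U_t/n$.

A polynomial of degree at most $u$ that is bounded by $1$ on $[-1,1]$ is bounded in modulus by the Chebyshev polynomial of degree $u$ at real points outside that interval. This gives
$$1=|P(0)|\le\left(\frac{1+r}{1-r}\right)^{u}\max_{[\lambda_0,L]}|P|,\qquad r=\sqrt{\lambda_0/L}.$$
Since $r^2\le1/17$, we have $\log\frac{1+r}{1-r}\le\frac{2r}{1-r^2}\le3r$. Substituting in (11) proves (6). ∎

## Appendix D: Proof of Lemma 3

Condition on the history and on the data order of the epoch. Drop the index $t$, and mark end-of-epoch quantities by $+$. Let $\xi_j\in\{0,1\}$ be the coin of sample $j$. It is independent of $w_j$, which depends only on coins of earlier steps. Put
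$$Y^2=\|v\|^2+L^2D+\sigma^2,\qquad W^2=\operatorname{avg}_j\|w_j-z\|^2,\qquad s=z^+-z.$$
We use $p\le hL\le1/8$ and $\gamma\le\alpha\le L$. Assumption 1 gives
$$\|\nabla f(z)\|\le\|v\|+L\sqrt D.\tag{12}$$

**Displacement.** Let $\hat G^2=\operatorname{avg}_j\|\hat g_j\|^2$. We have $\|\hat g_j-\nabla f_j(z)\|\le2L\|w_j-z\|+L\|c_j-z\|$. By Assumption 2, (2) and (12),
$$\hat G\le\|v\|+2L\sqrt D+\sigma+4hL\hat G.$$
So $\hat G\le5Y$, and for every outcome of the coins,
$$\|s\|\le5hY,\qquad W\le10hY.$$
Moreover $s+hv=-h\operatorname{avg}_j(\hat g_j-g_j(z;c_j))$. Its norm is at most $hL(2W+\operatorname{avg}_j\xi_j\|z-c_j\|)$. Thus
$$\mathbb E\|s+hv\|\le21h^2LY.\tag{13}$$
Smoothness of $f$ now gives
$$\mathbb Ef(z^+)\le f(z)-h\langle\nabla f(z),v\rangle+O(h^2LY^2).\tag{14}$$

**Effect of refreshing.** Write $v^+=v+\zeta+\omega$, where
$$\zeta=V^+(z)-V(z),\qquad \omega=V^+(z^+)-V^+(z).$$
Split $\zeta=\zeta_1+\zeta_2$, with
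$$\zeta_1=\operatorname{avg}_j\xi_j\big(g_j(z;z)-g_j(z;c_j)\big),\qquad \zeta_2=\operatorname{avg}_j\xi_j\big(g_j(z;w_j)-g_j(z;z)\big).$$
The coins are independent, so
$$\mathbb E\zeta_1=p(\nabla f(z)-v),\qquad \mathbb E\|\zeta_1\|\le pL\sqrt D,\qquad \mathbb E\|\zeta_1\|^2\le(p^2+p/n)L^2D.$$
We always have $\|\zeta_2\|\le10hLY$. Independence of $\xi_j$ and $w_j$ gives $\mathbb E\|\zeta_2\|\le10phLY$. Hence
$$\|\mathbb E\zeta-p(\nabla f(z)-v)\|=O(h^2L^2Y),\qquad \mathbb E\|\zeta\|=O(hLY),\tag{15}$$
and $\mathbb E\|\zeta\|^2\le2pL^2D/n+O(h^2L^2Y^2)$.

**Effect of moving.** We have $\|\omega\|\le L\|s\|\le5hLY$. Assumption 3 applied to $V^+$ gives
$$h\langle\omega,v\rangle=-\langle\omega,s\rangle+\langle\omega,s+hv\rangle\le\gamma\|s\|^2+5hLY\|s+hv\|.$$
Also $\|s\|^2\le h^2\|v\|^2+6hY\|s+hv\|$. By (13), $\mathbb E\langle\omega,v\rangle\le\gamma h\|v\|^2+O(h^2L^2Y^2)$.

Expanding $\|v^+\|^2$ and using $\frac12\|\zeta+\omega\|^2\le\|\zeta\|^2+\|\omega\|^2$, we obtain
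$$\tfrac12\mathbb E\|v^+\|^2\le\tfrac12\|v\|^2+p\langle\nabla f(z),v\rangle-h(\alpha-\gamma)\|v\|^2+\frac{2pL^2}nD+O(h^2L^2Y^2).\tag{16}$$

**Cache distance.** Let $\tilde D=\operatorname{avg}_j\|z-c_j^+\|^2$. Then
$$\mathbb E\tilde D\le(1-p)D+100h^2Y^2,\qquad \sqrt{\tilde D}\le\sqrt D+W,\qquad \sqrt{D^+}\le\sqrt{\tilde D}+\|s\|.$$
With (13), these give
$$\mathbb ED^+\le(1-p)D+2h\sqrt D\,\|v\|+O(h^2Y^2)\le\Big(1-\frac p2\Big)D+\frac{2h}\alpha\|v\|^2+O(h^2Y^2).\tag{17}$$

**Summation.** Add (16), $\alpha$ times (14), and $\delta\alpha^2/4$ times (17). The inner products cancel because $p=\alpha h$. This leaves
$$\mathbb EH^+-H\le-h\Big(\alpha-\gamma-\frac{\delta\alpha}2\Big)\|v\|^2-p\Big(\frac{\delta\alpha^2}8-\frac{2L^2}n\Big)D+O(h^2L^2Y^2).$$
By (7), the two brackets are at least $\delta\alpha/2$ and $\delta\alpha^2/16$. Finally $Y^2\le\kappa^2Z+\sigma^2$. ∎

## Appendix E: Proof of Theorem 2

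By (7), $h^2L^2\kappa^2=p\,hL\kappa^3\le c_0\delta p$. For small $c_0$, Lemma 3 therefore gives
$$\mathbb EH_{t+1}\le\mathbb EH_t-\frac{\delta p}{32}\mathbb EZ_t+Ch^2L^2\sigma^2.$$
We have $H_t\ge0$, and (12) gives $\|\nabla f(z_t)\|^2\le2\kappa^2Z_t$. Initially $D_0=0$ and $\|v_0\|^2=\|\nabla f(z_0)\|^2\le4L\Delta$, so $H_0\le3L\Delta$. Summing over $t$ proves (8).

For (9), keep the notation of Appendix D. Let $z^*$ be the minimizer, and put
$$e=z-z^*,\qquad F=f(z)-f_{\inf},\qquad Q=-\langle e,v\rangle.$$
Then $Q^+-Q=-\langle s,v^+\rangle-\langle e,\zeta+\omega\rangle$. We use three estimates.

- By (13), (15) and the bounds on $\|s\|$ and $\|\omega\|$, we have $-\mathbb E\langle s,v^+\rangle\le h\|v\|^2+O(h^2LY^2)$.
- Since $V^+$ is $\gamma$-Lipschitz, $\mathbb E\|\omega\|\le p\|v\|+O(h^2L^2Y)$.
- Strong convexity gives $\langle e,\nabla f(z)\rangle\ge F+\mu\|e\|^2/2$.

Together with (15), they yield
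$$\mathbb EQ^+-Q\le-pF-\frac{p\mu}2\|e\|^2+\|e\|\big(2p\|v\|+O(h^2L^2Y)\big)+h\|v\|^2+O(h^2LY^2).$$
Maximize the right side over $\|e\|$, and use $\mu h\le p$ and $h^2L^2\le p$. This gives
$$\mu(\mathbb EQ^+-Q)\le-p\mu F+5p\|v\|^2+O(h^2L^2Y^2).$$

Let $\tilde H=H+\delta\mu Q/320$. Since $\mu|Q|\le\frac12\|v\|^2+\mu F\le H$, we have $H/2\le\tilde H\le2H$. For small $c_0$, Lemma 3 and the last display give
$$\mathbb E\tilde H^+\le\tilde H-\frac{\delta p}{32}Z-\frac{\delta p\mu}{320}F+Ch^2L^2\sigma^2\le\Big(1-\frac{\delta\mu h}{640}\Big)\tilde H+Ch^2L^2\sigma^2.$$
The second inequality uses $H\le Z/2+\alpha F$. Iterating, with $\tilde H_0\le6L\Delta$ and $F\le2\tilde H/\alpha$, proves (9). ∎

## Appendix F: Proof of Theorem 3

The right sides of (5) and (6) are convex and decreasing in $U_t$. By Jensen's inequality, they bound $\mathbb Ef(z_T)$ from below when $U_T$ is replaced by $n+pnT$. On the instance (3) we also have $\|\nabla f\|^2\ge2\mu f$. So by (5), $p$ is not sufficient if, for some admissible $\mu>0$,
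$$S\log(1+\eta\gamma)>\chi\sqrt{\frac{(\gamma+\mu)hp}{1-hL}}.$$
The left side is at least $h\gamma(1-h\gamma/2)$. Letting $\mu\to0$ gives
$$p^\star\ge\frac{(1-2hL)\,h\gamma}{\min\{2,\ 1+6(\gamma/L)^{1/4}\}^2}.$$
This proves part 1.

In part 2 the denominator is at most $(1+\delta/4)^2$, and $2hL\le\delta/2$. This gives the lower bound. For the upper bound take $\alpha=\gamma/(1-\delta)\le L$. Then $\kappa\le L/\gamma$, so (7) holds, and (8) shows that $p=\alpha h$ is sufficient.

For part 3, the bound (6) with $\mu\to0$ gives $p^\star_{\rm thr}\ge\frac13\sqrt{L/\gamma}\,\log(1+h\gamma)$. Since $h\gamma<1/17$, this is at least $h\sqrt{\gamma L}/4$. ∎
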